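\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Coordinate-Free Strategyproof Deployment of a Mobile Base Station with Adjustable Height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile base station (BS) that charges selfish workers has to be deployed from the locations they report. At a fixed height, the standard strategyproof solution takes a generalized median on each axis. In this paper, we study mechanisms that also choose the height, with workers anywhere in $\R^d$ and without payments. We determine all deterministic strategyproof mechanisms that commute with the isometries of the ground. Each of them hovers above the mean of a randomly rotated, randomly chosen generalized median, and adds its variance to the squared height. For every continuous, convex, nondecreasing and coercive cost of the squared distances, we then prove that this family attains the best worst-case ratio of all strategyproof mechanisms, symmetric or not. For the maximum distance, the optimal deterministic ratio tends to $\min\{\sqrt{d+1},2\}$ as the number of workers grows, so the known bound $\sqrt3$ for the plane is tight. For the total charging power with arbitrary rates and path-loss exponent $2\le\alpha\le5$, the optimal ratio is $2^{\alpha/2}$. In the plane, this value is unattainable for $\alpha\ge5.5$.
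\end{abstract}

\section{Introduction}

In wireless powered spatial crowdsourcing, a platform sends a mobile base station (BS) to collect data from workers and to charge them. Each worker wants the BS nearby and may lie about its location. Jiao \emph{et al.}~\cite{Jiao19} therefore deploy the BS at a fixed height above the coordinate-wise median of the reports, and bound the resulting charging cost. Their later work~\cite{Jiao20} searches for better mechanisms among Moulin's generalized medians~\cite{Moulin}. Both papers follow the same plan: describe the strategyproof mechanisms, and then select a good one.

On the ground, this plan has largely been completed. Coordinate-wise medians have an axiomatic characterization~\cite{Peters}, and the median is worst-case optimal among deterministic anonymous strategyproof mechanisms in the plane~\cite{Goel}. For equal rates and path-loss exponent $\alpha\ge2$, its tight ratio is $2^{\alpha-1}$~\cite{Chan,Hastings}.

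A drone can also choose its height, and climbing penalizes a worker who exaggerates. Gomes \emph{et al.}~\cite{Gomes} and Nguyen \emph{et al.}~\cite{Nguyen} recently exploited such an extra dimension for the maximum distance. For $N$ workers in $\R^d$, they obtained the ratios $\sqrt{d+1}$~\cite{Gomes} and $2\sqrt{1-1/N}$~\cite{Nguyen}, and both reached $\sqrt3$ in the plane. The value $\sqrt2$ is optimal on a line~\cite{Gomes}. To our knowledge, no matching lower bound was known for any fixed $d\ge2$, and there was no counterpart of Moulin's theorem. This leaves three questions. First, which mechanisms are strategyproof when the height is adjustable? Second, where should a designer look for the best one? Lastly, how well does the best one perform?

We answer these questions for an unbounded task area. Theorem~\ref{thm:char} lists, for all $d$ and $N$, the strategyproof mechanisms whose outcome does not depend on the choice of coordinates. It assumes neither continuity nor anonymity. Apart from a base height, the mechanisms form a finite-dimensional polytope. Theorem~\ref{thm:opt} shows that no other strategyproof mechanism has a better worst-case ratio, for a broad class of costs that are convex in the squared distances. Theorem~\ref{thm:max} then gives the limiting optimal ratio $\min\{\sqrt{d+1},2\}$ for the maximum distance. Theorem~\ref{thm:sum} gives the optimal ratio $2^{\alpha/2}$ for the cost in~\cite{Jiao19}, when $2\le\alpha\le5$ and the worst case is also taken over the rates. The main tool is a mean value identity that recovers a mechanism from its behavior on collinear reports.

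Several ingredients have earlier sources. Randomly rotated medians were suggested in~\cite{Goel} and analyzed in~\cite{Barak,Chan}. Variance serves as a penalty for a single agent in~\cite{Kovac}. Lotteries on a line were characterized in~\cite{Ehlers} under a stronger, ordinal notion of strategyproofness. Smooth strategyproof lotteries over finitely many alternatives were studied through derivatives in~\cite{BBS}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:char} proves the characterization, and Section~\ref{sec:opt} derives the optimal mechanisms. Section~\ref{sec:disc} discusses the results, and Section~\ref{sec:conc} concludes.

\section{System Model: Mobile Base Station with Adjustable Height}\label{sec:model}

Let $\N=\{1,\ldots,N\}$, $N\ge2$, be the set of workers. Worker $i$ has a private location $x_i\in\R^d$, where $d=2$ is the physical case. A deployment mechanism $\M$ maps each reported profile $\x=(x_1,\ldots,x_N)$ to a ground position $y(\x)\in\R^d$ and a height $H(\x)\ge h$. The minimum height $h\ge0$ is given. The squared distance from a ground point $z$ to the BS is
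\begin{equation}
D_\x(z)=|z-y(\x)|^2+H(\x)^2 .
\end{equation}

\subsection{Power cost model}

As in~\cite{Jiao19}, the rates $r_i>0$ and the received charging powers are fixed before deployment. Worker $i$'s transmission power is proportional to $D_\x(x_i)^{\alpha/2}$, where $\alpha\ge2$. Hence the worker wants to minimize $D_i=D_\x(x_i)$. With $w_i=r_i/\sum_jr_j$, the platform's charging cost is proportional to
\begin{equation}
\Phi_\alpha=\sum_{i\in\N}w_iD_i^{\alpha/2}.
\end{equation}
The weakest link is measured by $\Phi_{\max}=\max_iD_i$.

More generally, a cost $\Phi:[0,\infty)^N\to[0,\infty)$ is \emph{admissible} if it is continuous, convex, nondecreasing and coercive, i.e., its sublevel sets are bounded. Both costs above are admissible. Let
\[
\OPT(\x)=\min_{c\in\R^d}\Phi\big((|x_i-c|^2+h^2)_{i\in\N}\big).
\]
The \emph{ratio} of $\M$ is the least $\rho$ with $\Phi(D_1,\ldots,D_N)\le\rho\,\OPT(\x)$ for all $\x$. For $\Phi_{\max}$, the usual ratio of distances is $\sqrt\rho$.

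\subsection{Properties of deployment mechanisms}

\begin{defn}
(Strategyproofness) $\M$ is strategyproof if, for all $\x$, $i$ and $x_i'$,
\begin{equation}\label{eq:sp}
D_\x(x_i)\le D_{(x_i',\x_{-i})}(x_i).
\end{equation}
\end{defn}

\begin{defn}
(Coordinate-free mechanism) $\M$ commutes with an isometry $\gamma$ of $\R^d$ if $y(\gamma\x)=\gamma y(\x)$ and $H(\gamma\x)=H(\x)$ for all $\x$, where $\gamma$ acts on every report. $\M$ is coordinate-free if it commutes with all isometries.
\end{defn}

Mechanisms are deterministic unless stated otherwise. A randomized mechanism is \emph{strategyproof in mean square} if $\E D_\x$ is finite and satisfies~(\ref{eq:sp}). Its ratio is defined through $\E\Phi$. This notion covers lotteries over strategyproof mechanisms with finite second moments. For $\alpha=2$, it is truthfulness in expected transmission power.

Throughout, $u$ is a uniformly random unit vector in $\R^d$ with first coordinate $u_1$, so that $d\,\E(u\cdot z)^2=|z|^2$. We write $u\cdot\x=(u\cdot x_1,\ldots,u\cdot x_N)$. For $\tv\in\R^N$ and a unit vector $e$, we write $\tv e$ for the collinear profile $(t_1e,\ldots,t_Ne)$. Finally, $\Var Z=\E|Z-\E Z|^2$.

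\section{Characterization of Coordinate-Free Deployment Mechanisms}\label{sec:char}

We first construct the mechanisms and then show that there are no others.

\begin{defn}
(Coalition function) A coalition function is a nondecreasing map $f:2^\N\to[0,1]$ with $f(\emptyset)=0$ and $f(S)+f(\N\setminus S)=1$ for all $S$. These maps form a polytope $\F$.
\end{defn}

For $f\in\F$ and $\theta\in[0,1)$, consider the generalized median~\cite{Moulin}
\[
g_\theta(\tv)=\max_{S:\,f(S)>\theta}\ \min_{i\in S}t_i .
\]
Suppose that $t_{\sigma(1)}\ge\cdots\ge t_{\sigma(N)}$, and let $S_k=\{\sigma(1),\ldots,\sigma(k)\}$. Then
\begin{equation}\label{eq:rank}
g_\theta(\tv)=t_{\sigma(k)}\quad\text{if }f(S_{k-1})\le\theta<f(S_k).
\end{equation}

\begin{defn}
(Lifted median) Let $\theta$ be uniform on $[0,1)$, and let $u^1,\ldots,u^d$ be an independent, uniformly random orthonormal basis. Put $Z=\sum_ag_\theta(u^a\cdot\x)\,u^a$. For $h_0\ge h$, the lifted median $\M_{f,h_0}$ outputs
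\[
y=\E Z,\qquad H=\sqrt{h_0^2+\Var Z}.
\]
We abbreviate $\M_{f,h}$ to $\M_f$.
\end{defn}

This mechanism is deterministic. Since $D_\x(z)=h_0^2+\E|z-Z|^2$, it satisfies
\begin{align}
y(\x)&=d\,\E\big[g_\theta(u\cdot\x)\,u\big],\label{eq:y}\\
D_\x(z)&=h_0^2+d\,\E\big(u\cdot z-g_\theta(u\cdot\x)\big)^2.\label{eq:D}
\end{align}
By~(\ref{eq:rank}), $D_\x(z)$ is affine in $f$. Algorithm~\ref{alg} evaluates the expectations exactly in the plane.

\begin{algorithm}[t]
\caption{Lifted median in the plane}\label{alg}
\small
\begin{algorithmic}[1]
\Require Reports $\x$, coalition function $f$, base height $h_0$.
\Ensure Ground position $y$ and height $H$.
\State Cut the unit circle at the normals of all $x_i-x_j\ne0$.
\State $y\gets0$, $c\gets0$
\For{each arc $I$}
\State Sort $v\cdot\x$ for some $v$ inside $I$, obtaining $\sigma$ and $S_k$.
\State $p_{\sigma(k)}\gets f(S_k)-f(S_{k-1})$ for all $k$
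\State $B\gets\frac1\pi\int_Ivv^{\mathrm T}\,dv$
\State $y\gets y+\sum_ip_iBx_i$, \ $c\gets c+\sum_ip_ix_i^{\mathrm T}Bx_i$
\EndFor
\State $H\gets(h_0^2+c-|y|^2)^{1/2}$
\end{algorithmic}
\end{algorithm}

Some members of the family are familiar. The choice $f(S)=\sum_{i\in S}w_i$ gives
\begin{equation}\label{eq:centroid}
D_\x(z)=h_0^2+\sum_jw_j|z-x_j|^2,
\end{equation}
a weighted form of the lifted centroid of~\cite{Nguyen}. Majority rule puts $y$ at the projection median~\cite{DK09}. Taking $f=\frac12$ on all nonempty proper subsets puts $y$ at the Steiner center~\cite{DK06}.

We also record the outcome for two groups. If the workers in $S$ are at a unit vector $e$ and the others are at $-e$, then $g_\theta$ selects the first group with probability $f(S)$ in almost every direction. Thus
\begin{equation}\label{eq:two}
\begin{split}
D_\x(e)&=h_0^2+4(1-f(S)),\\
D_\x(-e)&=h_0^2+4f(S).
\end{split}
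\end{equation}

The converse direction rests on two propositions. The first obtains regularity from the incentive constraints, using the standard convex potential of a truthful mechanism~\cite{Rochet}. Let $\partial_{ia}$ denote differentiation in the $a$th coordinate $x_{ia}$ of $x_i$, and put $m=\frac12(|y|^2+H^2)$.

\begin{prop}\label{prop:reg}
Let $\M$ be strategyproof and commute with translations. Then $y$ is Lipschitz, $m$ is locally Lipschitz, and almost everywhere
\begin{align}
\partial_{ia}y_b&=\partial_{ib}y_a,\label{eq:sym}\\
\partial_{ia}m&=\textstyle\sum_bx_{ib}\,\partial_{ia}y_b.\label{eq:foc}
\end{align}
Moreover, $y(s\x)=s\,y(\x)$ for all $\x$ and all $s\ge0$.
\end{prop}

\begin{IEEEproof}
Fix all reports except worker $i$'s report $x$. Let $\Delta y$ and $\Delta m$ be the increments when $x$ becomes $x+v$. Since $D_\x(z)=|z|^2-2z\cdot y+2m$, condition~(\ref{eq:sp}) at $x$ and at $x+v$ gives
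\begin{equation}\label{eq:incr}
x\cdot\Delta y\le\Delta m\le(x+v)\cdot\Delta y.
\end{equation}
In particular, $v\cdot\Delta y\ge0$. Now move all workers by $v$, one at a time, starting with $i$. The $N$ increments of $y$ sum to $v$, and each has a nonnegative inner product with $v$. Hence $v\cdot\Delta y\le|v|^2$.

Put $U(x)=x\cdot y(x)-m(x)$ and
\[
R(x,v)=U(x+v)-U(x)-v\cdot y(x).
\]
Then $R(x,v)=(x+v)\cdot\Delta y-\Delta m$, which lies in $[0,|v|^2]$ by~(\ref{eq:incr}). So $y=\nabla U$. For any vector $v'$,
\begin{align*}
v'\cdot\Delta y&=R(x,v+v')-R(x,v)-R(x+v,v')\\
&\le|v+v'|^2 .
\end{align*}
Maximizing over $|v'|=|v|$ yields $|\Delta y|\le4|v|$. This holds for every worker and profile, so $y$ is Lipschitz. By~(\ref{eq:incr}), $m$ is locally Lipschitz. Both are differentiable almost everywhere by Rademacher's theorem. Equation~(\ref{eq:sym}) follows from $y=\nabla U$, because distributional derivatives commute. Equation~(\ref{eq:foc}) follows from~(\ref{eq:incr}).

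Translating all reports by $v$ changes $m$ to $\frac12(|y+v|^2+H^2)$. Differentiating at $v=0$ and using~(\ref{eq:foc}) and~(\ref{eq:sym}), we get
\[
y_a=\sum_i\partial_{ia}m=\sum_{i,b}x_{ib}\,\partial_{ib}y_a
\]
almost everywhere. By Fubini's theorem, $y(s\x)/s$ is constant along almost every ray. Continuity extends this to all rays and gives $y(\mathbf0)=0$.
\end{IEEEproof}

The second proposition is the central step. It is in the spirit of the mean value theorems for John's equation in integral geometry~\cite{John}, and we prove it directly.

\begin{prop}\label{prop:mean}
Let $y:(\R^d)^N\to\R^d$ be Lipschitz, commute with all orthogonal maps, and satisfy~(\ref{eq:sym}) almost everywhere. Then, for every $\x$,
\begin{equation}\label{eq:mean}
\E\,y\big((u\cdot\x)u\big)=\E\big[u_1\,y(u_1\x)\big].
\end{equation}
\end{prop}

\begin{IEEEproof}
Suppose first that $y$ is a homogeneous polynomial of degree $k$. Since $y(-\x)=-y(\x)$, we may assume that $k$ is odd. Fix workers $i_1,\ldots,i_k$, with repetitions allowed. Define the multilinear form
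\[
T(v_0,\ldots,v_k)=v_0\cdot\partial_{i_1,v_1}\cdots\partial_{i_k,v_k}y,
\]
where $\partial_{i,v}=\sum_av_a\partial_{ia}$. By~(\ref{eq:sym}), $T$ is unchanged when $v_0$ is exchanged with any other argument. These exchanges generate all permutations, so $T$ is symmetric.

The form $T$ is also invariant under orthogonal maps. Therefore $T(v,\ldots,v)$ is a constant multiple of $|v|^{k+1}$. A symmetric form is determined by its diagonal, so $T$ is a multiple of $\E\prod_{j=0}^k(u\cdot v_j)$. Summing over $i_1,\ldots,i_k$ in Taylor's formula gives
\[
y(\x)=\E\big[P(u\cdot\x)\,u\big]
\]
for a homogeneous polynomial $P$ of degree $k$ on $\R^N$. For a unit vector $e$, it follows that
\begin{align*}
y\big((e\cdot\x)e\big)&=P(e\cdot\x)\,\E\big[(u\cdot e)^ku\big]\\
&=\E\big[u_1^{k+1}\big]\,P(e\cdot\x)\,e .
\end{align*}
The average over $e$ is $\E[u_1^{k+1}]\,y(\x)$, which equals the right side of~(\ref{eq:mean}).

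For general $y$, let $y_\varepsilon$ be its convolution with the centered Gaussian of covariance $\varepsilon I$ on $\R^{dN}$. Then $y_\varepsilon$ commutes with orthogonal maps and satisfies~(\ref{eq:sym}). As $y$ grows at most linearly, $y_\varepsilon$ extends to an entire function on $\mathbb C^{dN}$. Its expansion in homogeneous polynomials thus converges uniformly on compact sets, and each term inherits both properties. Identity~(\ref{eq:mean}) is linear in $y$ and involves only a compact set of profiles, so it holds for $y_\varepsilon$. Finally, $y_\varepsilon\to y$ uniformly as $\varepsilon\to0$.
\end{IEEEproof}

\begin{thm}\label{thm:char}
(Characterization) For every $d\ge1$, a mechanism is strategyproof and coordinate-free if and only if it equals $\M_{f,h_0}$ for some $f\in\F$ and $h_0\ge h$. The pair $(f,h_0)$ is unique.
\end{thm}

\begin{IEEEproof}
\emph{Sufficiency.} As a function of $t_i$, the value $g_\theta(\tv)$ is the point nearest to $t_i$ in a closed interval determined by the other coordinates. A truthful report therefore minimizes the integrand of~(\ref{eq:D}) at $z=x_i$, for every $u$ and $\theta$. Translating the reports translates $Z$, and the law of the basis is invariant under orthogonal maps. Hence $\M_{f,h_0}$ is strategyproof and coordinate-free.

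\emph{Reduction to a line.} Let $\M$ be strategyproof and coordinate-free. The isometry $z\mapsto2(z\cdot e)e-z$ fixes the profile $\tv e$, so it fixes $y(\tv e)$. Thus $y(\tv e)=g(\tv)e$ for a scalar function $g$, which by symmetry does not depend on $e$. Since $y$ is odd, Proposition~\ref{prop:reg} gives $y(s\x)=s\,y(\x)$ for all real $s$. The right side of~(\ref{eq:mean}) is then $y(\x)/d$, and so
\begin{equation}\label{eq:proj}
y(\x)=d\,\E\big[g(u\cdot\x)\,u\big].
\end{equation}

\emph{Solution on the line.} Restricted to the profiles $\tv e$, $\M$ is a strategyproof coordinate-free mechanism in dimension one. There, (\ref{eq:foc}) reads $\partial_im=t_i\,\partial_ig$. Comparing $\partial_j\partial_im$ with $\partial_i\partial_jm$ gives, in the sense of distributions,
\[
(t_i-t_j)\,\partial_i\partial_jg=0\qquad(i\ne j).
\]
All mixed second derivatives of $g$ therefore vanish on each open cone $t_{\sigma(1)}>\cdots>t_{\sigma(N)}$. Commuting with translations gives $\sum_j\partial_jg=1$, so $\partial_i^2g$ vanishes there too. Since $g$ is continuous and $g(\mathbf0)=0$, it is linear on the closure of each cone.

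Define $f(S)=g(\mathbf1_S)$, where $\mathbf1_S$ is the indicator vector. By~(\ref{eq:incr}), $g$ is nondecreasing in each coordinate. The reflection $t\mapsto1-t$ gives $f(\N\setminus S)=1-f(S)$. Hence $f\in\F$. The closed cone of $\sigma$ contains every $\mathbf1_{S_k}$, so on this cone
\[
g(\tv)=\sum_k\big(f(S_k)-f(S_{k-1})\big)t_{\sigma(k)}=\E\,g_\theta(\tv).
\]
By~(\ref{eq:y}) and~(\ref{eq:proj}), $\M$ and $\M_f$ have the same ground position.

\emph{The height.} By~(\ref{eq:foc}), the functions $m$ of $\M$ and $\M_f$ have equal gradients almost everywhere. Being locally Lipschitz, they differ by a constant. So $H^2-\Var Z$ is constant for $\M$. When all reports coincide, $\Var Z=0$. The constant is therefore $h_0^2$, where $h_0\ge h$ is the height at such a profile. This determines $h_0$, and~(\ref{eq:two}) determines $f$.
\end{IEEEproof}

Theorem~\ref{thm:char} also describes randomized deployment at the fixed height $h$ when $\alpha=2$. A random ground position $Y$ gives the same expected squared distances as the position $\E Y$ with squared height $h^2+\Var Y$. Suppose that $Y$ is strategyproof in mean square and that its law commutes with isometries. Then its expected squared distances equal those of some randomly rotated generalized median $Z$, up to an additive constant.

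\section{Worst-Case Optimal Mobile BS Deployment}\label{sec:opt}

We now remove the symmetry assumption by averaging over the isometry group, as in the Hunt--Stein argument of statistics. We use the fact that every abelian group has an \emph{invariant mean}~\cite{Greenleaf}. This is a positive, translation-invariant linear functional on all bounded real functions that maps the constant $1$ to $1$.

\begin{thm}\label{thm:opt}
(Optimality of lifted medians) Let $\Phi$ be admissible. The smallest ratio of all strategyproof mechanisms is attained by some $\M_f$, and the ratio of $\M_f$ is convex in $f$. Randomized mechanisms that are strategyproof in mean square do no better. If $\Phi$ is symmetric, an optimal $f$ can be chosen with $f(S)$ depending only on $|S|$.
\end{thm}

\begin{IEEEproof}
Identify an outcome with the function $D(z)=|z|^2-2z\cdot y+2m$. The feasible outcomes form the closed convex set $2m\ge|y|^2+h^2$, and~(\ref{eq:sp}) is linear in $(y,m)$. Replacing a random $D_\x$ by $\E D_\x$ thus gives a deterministic strategyproof mechanism. By Jensen's inequality, its ratio is no larger.

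Now let $\M$ be deterministic and strategyproof with ratio $\rho<\infty$. Let $K_\x$ be the set of feasible outcomes whose cost at $\x$ is at most $\rho\,\OPT(\x)$. It is compact and convex because $\Phi$ is admissible. For an isometry $\gamma$, the functions $z\mapsto D_{\gamma\x}(\gamma z)$ define a strategyproof mechanism with outcomes in $K_\x$. Take an invariant mean $\Lambda$ over $v\in\R^d$ and set
\[
\bar D_\x(z)=\Lambda_v\,D_{\x+v}(z+v).
\]
A mean preserves linear inequalities. Hence $\bar D_\x\in K_\x$, and $\bar D$ is strategyproof. By invariance, $\bar D$ commutes with translations, so it is continuous by Proposition~\ref{prop:reg}. We may therefore integrate $\bar D_{O\x}(Oz)$ over a uniformly random orthogonal map $O$. The result is strategyproof and coordinate-free, with outcomes in $K_\x$. By Theorem~\ref{thm:char}, it is some $\M_{f,h_0}$. Lowering $h_0$ to $h$ does not increase the cost.

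Finally, $D_\x$ is affine in $f$. So the ratio of $\M_f$ is convex and lower semicontinuous on the compact set $\F$, and it attains its minimum. If $\Phi$ is symmetric, we average a minimizer over all permutations of the workers.
\end{IEEEproof}

Lower bounds now only need to be proved for $\M_f$. The profiles below are evaluated with $h=0$. The same bounds follow for every $h$, because dilating a profile by $s$ multiplies $D_i-h^2$ by $s^2$, and we can let $s\to\infty$.

\subsection{Maximum distance}

\begin{thm}\label{thm:max}
Fix $d\ge1$ and $h\ge0$. The optimal ratio of a strategyproof mechanism for $\Phi_{\max}$ is at most $\min\{d+1,4\}$ and tends to this value as $N\to\infty$. In terms of distance, the limit is $\min\{\sqrt{d+1},2\}$.
\end{thm}

\begin{IEEEproof}
Let $q_k(u)$ be the $k$th largest entry of $u\cdot\x$, and note that $q_{N+1-k}(u)=-q_k(-u)$. The upper bound is known for $h=0$~\cite{Gomes,Nguyen}, and we include a short proof. Let the smallest ball containing the workers have center $0$ and radius $r$, so that $\OPT=r^2+h^2$. Hovering above worker $1$ costs at most $4r^2+h^2$. If $f=\frac12$ on all nonempty proper subsets, then
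\begin{align*}
D_i&=h^2+d\,\E(q_1(u)-u\cdot x_i)^2\\
&\le h^2+d\,\E(r-u\cdot x_i)^2\le h^2+(d+1)r^2 .
\end{align*}

For the lower bound, Theorem~\ref{thm:opt} lets us assume that $f$ depends only on cardinality. By~(\ref{eq:rank}) and~(\ref{eq:D}), there is a probability vector $\lambda$, independent of the profile, with
\[
D_\x(z)=\sum_k\lambda_k\,d\,\E\big(q_k(u)-u\cdot z\big)^2 .
\]
Fix $0<\varepsilon<1$ and an integer $J\ge1$. Choose a set $A$ of $n\ge2$ unit vectors such that $\max_{a\in A}v\cdot a\ge1-\varepsilon$ for every unit vector $v$. Pick $e\in A$, and let $N>n^J$.

Call $\min\{k,N+1-k\}$ the \emph{depth} of rank $k$. The intervals $(n^j,n^{j+1}]$, $0\le j<J$, are disjoint. So for some $K=n^j$, the ranks with depth in $(K,nK]$ have total $\lambda$-weight at most $1/J$. Place $K$ workers at each point of $A$ and all remaining workers at $-e$. Then $\OPT\le1$. Put
\[
V_k=d\,\E(q_k(u)-u\cdot e)^2=V_{N+1-k}.
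\]

If $k\le K$, then $1-\varepsilon\le q_k(u)\le1$. Since $d\,\E(1-u\cdot e)^2=d+1$, the triangle inequality gives $\sqrt{V_k}\ge\sqrt{d+1}-\varepsilon\sqrt d$. This covers all ranks of depth at most $K$.

If the depth exceeds $nK$, then $q_k(u)=-u\cdot e$, because at most $nK$ workers are away from $-e$. In this case $V_k=4$. A worker at $e$ therefore has
\[
D_\x(e)\ge\Big(1-\frac1J\Big)\min\big\{(\sqrt{d+1}-\varepsilon\sqrt d)^2,\,4\big\}.
\]
Letting $N\to\infty$, and then $J\to\infty$ and $\varepsilon\to0$, proves the claim.
\end{IEEEproof}

\subsection{Total charging power}

Suppose that weights $t$ and $1-t$ sit at distance $\ell$ from each other, and that $h=0$. By H\"older's inequality and its equality case,
\begin{equation}\label{eq:opt2}
\OPT=\ell^\alpha\Big(t^{-\frac1{\alpha-1}}+(1-t)^{-\frac1{\alpha-1}}\Big)^{1-\alpha}.
\end{equation}
We also need a moment inequality. Its proof uses the pairwise difference operator, which appears in~\cite{Chan} in the analysis of random dictatorship.

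\begin{prop}\label{prop:mom}
Let $X$ be a finitely supported random vector in a Euclidean space, and let $2\le\alpha\le5$. Then
\begin{equation}\label{eq:mom}
\E\big(|X-\E X|^2+\Var X\big)^{\alpha/2}\le2^{\alpha/2}\,\E|X|^\alpha .
\end{equation}
\end{prop}

\begin{IEEEproof}
For $\alpha=2$, the claim is $\Var X\le\E|X|^2$. We treat $\alpha=5$ in three steps and then interpolate. Write $\mu=\E X$ and $\nu=\Var X$.

\emph{Real values suffice.} Choose a unit vector $e$ with $\mu=|\mu|e$. Let $X'=\pm|X|$, with a random sign such that $\E[X'\mid X]=e\cdot X$. Then $\E X'=|\mu|$, and
\[
|X-\mu|^2+\nu=|X|^2-2\mu\cdot X+\E|X|^2
\]
is the conditional expectation of the same expression for $X'$. By Jensen's inequality, passing to $X'$ cannot decrease the left side of~(\ref{eq:mom}). The right side is unchanged.

\emph{Two values suffice.} Let $X$ be real. From the law of $X-\mu$, repeatedly subtract the largest possible multiple of the mean-zero law on its two extreme atoms. This writes the law as a mixture, with weights $\pi_j$, of mean-zero variables $W_j$. Their supports are the endpoints of a decreasing sequence of intervals, the last of which may be $\{0\}$.

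For convex $\psi$, the value $\E\psi(W_j)$ is the height at $0$ of the chord of $\psi$ over the $j$th interval. It is thus nonincreasing in $j$. In particular, both $\nu_j=\E W_j^2$ and $\beta_j=\E(W_j^2+\nu)^{3/2}$ are nonincreasing. Convexity of $s^{5/2}$ gives
\[
\E(W_j^2+\nu_j)^{5/2}\ge\E(W_j^2+\nu)^{5/2}+\tfrac52\beta_j(\nu_j-\nu).
\]
Since $\sum_j\pi_j\nu_j=\nu$, Chebyshev's sum inequality gives $\sum_j\pi_j\beta_j(\nu_j-\nu)\ge0$. Hence~(\ref{eq:mom}) for the variables $\mu+W_j$ implies~(\ref{eq:mom}) for $X$.

\emph{Two values.} A constant variable is trivial. Otherwise, scale the two values to be at distance $1$, and write their probabilities as $a^4$ and $b^4$ with $a,b>0$. The left side of~(\ref{eq:mom}) equals $a^4b^4(a^6+b^6)$. By~(\ref{eq:opt2}), $\E|X|^5\ge a^4b^4/(a+b)^4$. As $a^4+b^4=1$, it remains to show that
\[
(a^6+b^6)(a+b)^4\le\big(2(a^4+b^4)\big)^{5/2}.
\]
Divide by $(ab)^5$ and put $s=a/b+b/a\ge2$. The claim becomes
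\[
(s^3-3s)(s+2)^2\le(2s^2-4)^{5/2}.
\]
Both sides equal $32$ at $s=2$. The logarithm of the right side minus that of the left has derivative
\[
\frac{(s-2)(4s^3+12s^2+12s+6)}{(s^2-2)(s+2)(s^3-3s)}\ge0,
\]
which settles $\alpha=5$.

\emph{Interpolation.} Fix the finite probability space, and let $(\mathcal TX)(\omega)=X(\omega)-X(\cdot)$. Inequality~(\ref{eq:mom}) says that the linear map
\[
\mathcal T:L^\alpha(\mathbb C^n)\to L^\alpha\big(L^2(\mathbb C^n)\big)
\]
has norm at most $\sqrt2$. Viewing $\mathbb C^n$ as $\R^{2n}$, we have proved this for $\alpha=2$ and $\alpha=5$. By the Riesz--Thorin theorem for Banach-valued functions~\cite[Theorem~2.2.1]{HNVW}, a norm bound that holds at two exponents holds at every exponent between them.
\end{IEEEproof}

\begin{thm}\label{thm:sum}
Fix $d\ge1$ and $h\ge0$, and consider the cost $\Phi_\alpha$.
\begin{enumerate}
\item For $2\le\alpha\le5$ and any rates, $\M_f$ with $f(S)=\sum_{i\in S}w_i$ has ratio at most $2^{\alpha/2}$.
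\item If some set of workers has total weight $\frac12$, then for every $\alpha\ge2$, every strategyproof mechanism has ratio at least $2^{\alpha/2}$.
\item If $d=2$, the rates are equal, $4$ divides $N$ and $\alpha\ge5.5$, then the optimal ratio exceeds $2^{\alpha/2}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1) Let $c$ be an optimal ground position. Draw worker $i$ with probability $w_i$, and let $X=(x_i-c,\pm h)\in\R^{d+1}$ with an independent fair sign. Then $\E|X|^\alpha=\OPT$. By~(\ref{eq:centroid}),
\[
|X-\E X|^2+\Var X=2h^2+\sum_jw_j|x_i-x_j|^2\ge D_i .
\]
Proposition~\ref{prop:mom} gives the bound.

2) Place the set at $e$ and the other workers at $-e$, so that $\OPT\le1$. By~(\ref{eq:two}), the two squared distances under $\M_f$ have average $2$. By convexity, the cost is at least $2^{\alpha/2}$. Theorem~\ref{thm:opt} extends the bound to all mechanisms.

3) Take an optimal $f$ that depends only on cardinality. Let $q$ be its value on sets of size $N/4$, and put $p=\alpha/2$.

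Suppose that $q>\frac14$. Place a quarter of the workers at each of $(\pm1,0)$ and $(0,\pm1)$, so that $\OPT\le1$. Let $a\ge b$ be the absolute values of the coordinates of $u$. Then $g_\theta$ takes the values $a,b,-b,-a$ with probabilities $q,\frac12-q,\frac12-q,q$. By~(\ref{eq:D}) and $a^2+b^2=1$, every worker has
\[
D_i=2+(4q-1)\,\E(a^2-b^2)>2 .
\]
So the ratio exceeds $2^p$.

Suppose that $q\le\frac14$. Place a quarter of the workers at $e$ and the rest at $-e$. By~(\ref{eq:two}), the cost is $4^{p-1}((1-q)^p+3q^p)$. Since $p\ge2$, this is nonincreasing on $[0,\frac14]$, and hence at least $(3^p+3)/4$. By~(\ref{eq:opt2}) and the AM--GM inequality, $\OPT\le\sqrt3/2$. The ratio is therefore at least $(3^p+3)/(2\sqrt3)$. The function $(3^p+3)/2^p$ increases for $p\ge2$, and at $p=2.75$ it exceeds $3.49>2\sqrt3$. So the ratio again exceeds $2^p$.
\end{IEEEproof}

\section{Comparison and Discussions}\label{sec:disc}

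\begin{table}[t]
\centering
\caption{Worst-case ratios over all $N$ for $d=2$, $h=0$ and equal rates}\label{tab}
\begin{tabular}{lccccc}
\hline
 & \multicolumn{4}{c}{Charging power, $\alpha=$} & Maximum\\
 & $2$ & $3$ & $4$ & $5$ & distance\\
\hline
Median~\cite{Goel,Chan,Hastings} & $2$ & $4$ & $8$ & $16$ & $2$\\
Best with adjustable height & $2$ & $2\sqrt2$ & $4$ & $4\sqrt2$ & $\sqrt3$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} shows what control of the height is worth. In free space, where $\alpha=2$, it brings no worst-case saving in charging power. At $\alpha=4$, it halves the worst-case ratio, and no strategyproof mechanism saves more. For the maximum distance and large $N$, it helps exactly when $d\le2$.

The height also makes it possible to avoid both a dictator and a preferred pair of axes. Indeed, suppose that $d\ge2$ and that a lifted median has constant height. Then $Z=y$ almost surely. So for almost every $u$, the number $u\cdot y$ equals some $u\cdot x_i$, which forces $y$ to be one of the reports. The profiles of distinct reports form a connected dense set, and $y$ is continuous. Hence $y$ is always the same worker's report.

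The results have limits. We do not classify mechanisms that depend on the coordinates, although Theorem~\ref{thm:opt} bounds their performance. A bounded task area breaks the translation argument. The sum of distances is not admissible, and lotteries that are truthful only for expected distance are not covered. For $\alpha>5$, the optimal ratio is the minimum of a convex function on $\F$, but we have no closed form for it.

\section{Conclusion}\label{sec:conc}

We have shown that the coordinate-free strategyproof mechanisms for a BS with adjustable height are exactly the lifted medians. For every admissible cost on an unbounded task area, one of them is worst-case optimal among all strategyproof mechanisms. This determines the limiting optimal ratio for the maximum distance in every dimension, and the optimal ratio over all rates for the charging power when $2\le\alpha\le5$.

\begin{thebibliography}{99}
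\bibitem{Jiao19} Y.~Jiao, P.~Wang, D.~Niyato, J.~Zhao, B.~Lin, and D.~I. Kim, ``Task allocation and mobile base station deployment in wireless powered spatial crowdsourcing,'' arXiv:1907.08927, 2019.
\bibitem{Jiao20} Y.~Jiao, P.~Wang, D.~Niyato, B.~Lin, and D.~I. Kim, ``Mechanism design for wireless powered spatial crowdsourcing networks,'' arXiv:2003.12228, 2020.
\bibitem{Moulin} H.~Moulin, ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, vol.~35, pp. 437--455, 1980.
\bibitem{Peters} H.~Peters, H.~van~der Stel, and T.~Storcken, ``Pareto optimality, anonymity, and strategy-proofness in location problems,'' \emph{Int. J. Game Theory}, vol.~21, pp. 221--235, 1992.
\bibitem{Goel} S.~Goel and W.~Hann-Caruthers, ``Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions,'' \emph{Soc. Choice Welf.}, 2023, arXiv:2007.00903.
\bibitem{Chan} H.~Chan, J.~Lin, and C.~Wang, ``Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost,'' arXiv:2606.08621, 2026.
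\bibitem{Hastings} J.~Hastings, ``Strategic facility location with $p$-norm social costs,'' arXiv:2606.12187, 2026.
\bibitem{Gomes} R.~Gomes, S.~Klumper, G.~Sch\"afer, and J.~Schl\"oter, ``Improved lower bounds and output augmentation for facility location mechanisms,'' arXiv:2607.20196, 2026.
\bibitem{Nguyen} K.~T. Nguyen, L.~Perotin, and B.~Simon, ``Strategic facility location in Euclidean spaces,'' arXiv:2609.05132, 2026.
\bibitem{Barak} Z.~Barak, ``Facility location mechanism design: Breaking the deterministic barrier,'' arXiv:2605.24750, 2026.
\bibitem{Kovac} E.~Kov\'a\v{c} and T.~Mylovanov, ``Stochastic mechanisms in settings without monetary transfers: The regular case,'' \emph{J. Econ. Theory}, vol.~144, pp. 1373--1395, 2009.
\bibitem{Ehlers} L.~Ehlers, H.~Peters, and T.~Storcken, ``Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences,'' \emph{J. Econ. Theory}, vol.~105, pp. 408--434, 2002.
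\bibitem{BBS} S.~Barber\`a, A.~Bogomolnaia, and H.~van~der Stel, ``Strategy-proof probabilistic rules for expected utility maximizers,'' \emph{Math. Soc. Sci.}, vol.~35, pp. 89--103, 1998.
\bibitem{DK09} S.~Durocher and D.~Kirkpatrick, ``The projection median of a set of points,'' \emph{Comput. Geom.}, vol.~42, pp. 364--375, 2009.
\bibitem{DK06} S.~Durocher and D.~Kirkpatrick, ``The Steiner centre of a set of points: Stability, eccentricity, and applications to mobile facility location,'' \emph{Int. J. Comput. Geom. Appl.}, vol.~16, pp. 345--371, 2006.
\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol.~16, pp. 191--200, 1987.
\bibitem{John} F.~John, ``The ultrahyperbolic differential equation with four independent variables,'' \emph{Duke Math. J.}, vol.~4, pp. 300--322, 1938.
\bibitem{Greenleaf} F.~P. Greenleaf, \emph{Invariant Means on Topological Groups and Their Applications}. Van Nostrand, 1969.
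\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis, \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
\end{thebibliography}
\end{document}
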